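# A SHORT CONVERGENCE ANALYSIS OF THE GAUSS-NEWTON METHOD UNDER THE WEAK-ROBINSON CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Li and Ng on the Gauss-Newton method for the inclusion $F(x)\in C$ and for the minimization of $h\circ F$. Here $F$ is a $C^1$ map between finite dimensional spaces, and the minimum set $C$ of the convex function $h$ is a closed convex cone. The assumptions are theirs: the weak-Robinson condition, an $L$-average Lipschitz condition and a bound on the first step. Their convergence criterion and all estimates of their theorem are kept. The proof pairs $F$ with the vectors of the polar cone of $C$ and estimates the resulting real-valued functions. One separation argument replaces the perturbation theory and the integral inequality for convex processes.

2010 *Mathematics Subject Classification.* 65H10, 90C30; Secondary 49M15.

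*Key words and phrases.* Gauss-Newton method, convex composite optimization, weak-Robinson condition, polar cone, majorizing function.

## 1. Introduction

Let $F:\mathbb R^v\to\mathbb R^m$ be continuously differentiable and let $C\subseteq\mathbb R^m$ be a nonempty closed convex cone. This paper concerns two problems: the convex inclusion problem

$$F(x)\in C \tag{1.1}$$

and the convex composite optimization problem

$$\min_{x\in\mathbb R^v}h(F(x)), \tag{1.2}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and $\operatorname{argmin}h=C$. Every solution of (1.1) solves (1.2). Robinson [11] extended Newton's method to (1.1) by means of the sets

$$\mathfrak D_\infty(x):=\{d\in\mathbb R^v:\ F(x)+F'(x)d\in C\}.$$

**Algorithm $\mathbf A(x_0)$.** Given $x_k$, take an element $d_k$ of least norm in $\mathfrak D_\infty(x_k)$ and put $x_{k+1}=x_k+d_k$.

His analysis is based on the convex process

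$$T_{x_0}d:=F'(x_0)d-C. \tag{1.3}$$

He proved convergence when $T_{x_0}$ is surjective, $F'$ is Lipschitz with modulus $K$ on a suitable ball, and $2K\|T_{x_0}^{-1}\|\,\|x_1-x_0\|\le1$. The corresponding Gauss-Newton method for (1.2) was studied by Burke and Ferris [2] and by Li and Ng [7].

In [8, 9], Li and Ng replaced surjectivity by the weak-Robinson condition, which allows $\|T_{x_0}^{-1}\|=\infty$. The main result of [9], Theorem 4.1 there, is an affine invariant convergence criterion under this condition and an $L$-average Lipschitz condition. Its proof rests on Robinson's perturbation theory [12], on an inequality for the image of an integral under a convex process, and on a separate proof that the linearized inclusions are solvable.

Two related analyses use the majorant technique of Ferreira and Svaiter [5]. Ferreira, Gonçalves and Oliveira [4] simplified the treatment in [7], where a bound for the linearized inclusions (quasi-regularity) is a hypothesis. Ferreira [3] proved an affine invariant theorem for Algorithm $\mathbf A(x_0)$ in Banach spaces. He assumes that $T_{x_0}$ is surjective, and he also uses the perturbation theorem and the integral inequality.

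We prove [9, Theorem 4.1] in full, using only the separation of convex sets and calculus in one variable. Consider the functions $f=\langle z,F(\cdot)\rangle$ with $z$ in the polar cone of $C$. By separation, $\mathfrak D_\infty(x)$ contains a vector of norm at most $s$ exactly when

$$f(x)\le s\|f'(x)\|\quad\text{for all such } f.$$

At each iterate, Taylor's formula bounds $f$ from above and the triangle inequality bounds $\|f'\|$ from below. Both bounds are multiples of $\|f'(x_0)\|$. They can therefore be compared however small this number is, even if it is zero, and so no surjectivity is needed.

The ingredients are known. The equivalence above is minimum norm duality; see [13, Section 39] and [1] for duality of convex processes, and [6] for its use in perturbation theory. Burke and Ferris [2] used duality to bound the step near a regular point. For equations with surjective derivative, Polyak and Tremba [10] bound $\|F'(x)^Tz\|$ from below by the triangle inequality. The majorizing function, its parameter $\alpha$ and the outline of the induction come from Wang [14] and Li and Ng [7, 9], and the scalar estimates follow [5, 14]. What we add is to carry out the whole induction on each function $f$ separately, with $\|f'(x_0)\|$ in place of $\|z\|$ as the unit of measure. We have not found this argument in the literature.

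Section 2 describes the Gauss-Newton method and the majorizing sequence. Section 3 turns the hypotheses into inequalities for real-valued functions, and section 4 proves the convergence theorems. Section 5 treats two special cases and closes with a comparison of the proofs.

## 2. Preliminaries

The space $\mathbb R^v$ carries an arbitrary norm, and $\mathbf B(x,r)$ is the open ball with center $x$ and radius $r$. A linear functional $\psi$ on $\mathbb R^v$ has norm $\|\psi\|=\max_{\|u\|\le1}\psi(u)$. The range of a single-valued or set-valued map is denoted by $\mathrm R(\cdot)$.

Fix $\eta\ge1$, $\Delta\in(0,+\infty]$ and $x_0\in\mathbb R^v$. Let $D_\Delta(x)$ be the set of minimizers of $d\mapsto h(F(x)+F'(x)d)$ subject to $\|d\|\le\Delta$. The Gauss-Newton method of [2] is as follows.

**Algorithm $\mathbf A(\eta,\Delta,x_0)$.** Given $x_k$, stop if $0\in D_\Delta(x_k)$. Otherwise put $x_{k+1}=x_k+d_k$, where

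$$d_k\in D_\Delta(x_k)\quad\text{and}\quad\|d_k\|\le\eta\operatorname{dist}(0,D_\Delta(x_k)). \tag{2.1}$$

If $0\in D_\Delta(x_k)$, then $d_k=0$ is the only vector satisfying (2.1). We continue a run that stops as a constant sequence, so that (2.1) holds for all $k$.

Let $0<\Lambda\le+\infty$, and let $L$ be a positive nondecreasing function on $[0,\Lambda)$ with $\int_0^\Lambda L(\tau)\,\mathrm d\tau=+\infty$. (In [9], $L$ is also absolutely continuous, which we do not need.) The function $\ell(t):=\int_0^tL(\tau)\,\mathrm d\tau$ is continuous, strictly increasing and convex. For $\alpha>0$ and $\xi\ge0$, define $r_\alpha$, $b_\alpha$ and $\phi_\alpha$ by

$$\alpha\ell(r_\alpha)=1,\qquad b_\alpha=\alpha\int_0^{r_\alpha}L(\tau)\tau\,\mathrm d\tau,\qquad \phi_\alpha(t)=\xi-t+\alpha\int_0^tL(\tau)(t-\tau)\,\mathrm d\tau .$$

Then $\phi_\alpha'=\alpha\ell-1$. The Newton sequence of $\phi_\alpha$ is

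$$t_{\alpha,0}=0,\qquad t_{\alpha,n+1}=t_{\alpha,n}-\frac{\phi_\alpha(t_{\alpha,n})}{\phi_\alpha'(t_{\alpha,n})}. \tag{2.2}$$

We need only the following standard facts (cf. [5, 14]).

**Lemma 2.1.** *If $0<\xi\le b_\alpha$, then $\phi_\alpha$ has a smallest zero $r_\alpha^*$, the sequence (2.2) is well defined, and*

$$0=t_{\alpha,0}<\xi=t_{\alpha,1}<t_{\alpha,2}<\cdots<r_\alpha^*\le2\xi .$$

*In particular, $t_{\alpha,n+1}-t_{\alpha,n}\le\xi$ for all $n\ge0$.*

*Proof.* Since $\phi_\alpha(0)=\xi>0$ and $\phi_\alpha(r_\alpha)=\xi-b_\alpha\le0$, there is a smallest zero $r_\alpha^*\in(0,r_\alpha]$. For $0\le t<r_\alpha^*$ we have $\phi_\alpha(t)>0>\phi_\alpha'(t)$, and strict convexity gives $\phi_\alpha(t)+\phi_\alpha'(t)(r_\alpha^*-t)<0$. Hence $t<t-\phi_\alpha(t)/\phi_\alpha'(t)<r_\alpha^*$, so the sequence increases strictly and stays below $r_\alpha^*$. Finally, $\phi_\alpha'$ is convex, $\phi_\alpha'(0)=-1$ and $\phi_\alpha'(r_\alpha^*)\le0$. Thus $t_{\alpha,1}=\xi$ and

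$$-\xi=\int_0^{r_\alpha^*}\phi_\alpha'(t)\,\mathrm dt\le r_\alpha^*\,\frac{\phi_\alpha'(0)+\phi_\alpha'(r_\alpha^*)}2\le-\frac{r_\alpha^*}2.\qquad\square$$

## 3. Polar cone and the weak-Robinson condition

We first recall the hypotheses of [9]. The range of the process (1.3) is the convex cone $\mathrm R(T_{x_0})=\mathrm R(F'(x_0))-C$. For $y$ in this cone, put

$$\|T_{x_0}^{-1}y\|:=\min\{\|d\|:\ F'(x_0)d\in y+C\}.$$

The minimum is attained because $C$ is closed. For a linear map $A$ into $\mathbb R^m$, put

$$\|T_{x_0}^{-1}A\|:=\sup\{\|T_{x_0}^{-1}Au\|:\ \|u\|\le1,\ Au\in\mathrm R(T_{x_0})\}.$$

When $A$ is the identity, this is $\|T_{x_0}^{-1}\|$.

**Definition 3.1** ([9]). Let $0<r\le\Lambda$.

(a) The *weak-Robinson condition* for (1.1) at $x_0$ on $\mathbf B(x_0,r)$ is the requirement that

$$-F(x_0)\in\mathrm R(T_{x_0})\quad\text{and}\quad\mathrm R(F'(x))\subseteq\mathrm R(T_{x_0})\ \text{ for all }x\in\mathbf B(x_0,r). \tag{3.1}$$

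(b) The *$L$-average Lipschitz condition* for $(T_{x_0}^{-1},F')$ on $\mathbf B(x_0,r)$ is the requirement that

$$\|T_{x_0}^{-1}(F'(x)-F'(x'))\|\le\int_0^{\|x-x'\|}L(\|x'-x_0\|+\sigma)\,\mathrm d\sigma \tag{3.2}$$

whenever $\|x-x'\|+\|x'-x_0\|<r$.

Let $C^\ominus:=\{z\in\mathbb R^m:\langle z,c\rangle\le0\text{ for all }c\in C\}$ be the polar cone of $C$, and let

$$\mathcal F:=\{\langle z,F(\cdot)\rangle:\ z\in C^\ominus\}.$$

Write $A^Tz$ for the functional $u\mapsto\langle z,Au\rangle$. Thus $f=\langle z,F(\cdot)\rangle$ has derivative $f'(x)=F'(x)^Tz$.

**Lemma 3.2.** *Let $A:\mathbb R^v\to\mathbb R^m$ be linear, $y\in\mathbb R^m$ and $s\in[0,+\infty)$. The following are equivalent.*

(i) *$y+Ad\in C$ for some $d$ with $\|d\|\le s$.*

(ii) *$\langle z,y\rangle\le s\|A^Tz\|$ for all $z\in C^\ominus$.*

*Proof.* If (i) holds and $z\in C^\ominus$, then $\langle z,y\rangle\le-\langle z,Ad\rangle\le s\|A^Tz\|$.

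If (i) fails, the compact convex set $\{y+Ad:\|d\|\le s\}$ is disjoint from the closed convex set $C$. Two such sets can be strongly separated [13, Corollary 11.4.2], so there is $z$ with

$$\sup_{c\in C}\langle z,c\rangle<\min_{\|d\|\le s}\langle z,y+Ad\rangle=\langle z,y\rangle-s\|A^Tz\|.$$

The supremum is finite and $C$ is a cone, so the supremum is $0$. Thus $z\in C^\ominus$ and (ii) fails. $\square$

One direction of this lemma controls the steps of the algorithm.

**Lemma 3.3.** *Let $x\in\mathbb R^v$ and let $s$ be a real number with $0\le s\le\Delta$. Suppose that $\eta f(x)\le s\|f'(x)\|$ for all $f\in\mathcal F$. Then*

$$D_\Delta(x)=\{d\in\mathfrak D_\infty(x):\ \|d\|\le\Delta\}\ne\emptyset. \tag{3.3}$$

*Moreover, rule (2.1) admits a step from $x$, and every such step $d$ satisfies $d\in\mathfrak D_\infty(x)$ and $\|d\|\le s$.*

*Proof.* Lemma 3.2 gives $\bar d\in\mathfrak D_\infty(x)$ with $\|\bar d\|\le s/\eta\le\Delta$. Since $C=\operatorname{argmin}h$, the problem defining $D_\Delta(x)$ has optimal value $\min h$, and (3.3) follows. An element of least norm in this closed set is an admissible step. Every admissible step lies in the same set and has norm at most $\eta\|\bar d\|\le s$. $\square$

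The other direction translates the hypotheses.

**Proposition 3.4.** *If both conditions of Definition 3.1 hold, then each $f\in\mathcal F$ satisfies*

$$f(x_0)\le\|T_{x_0}^{-1}(-F(x_0))\|\,\|f'(x_0)\| \tag{3.4}$$

*and, whenever $\|x-x'\|+\|x'-x_0\|<r$,*

$$\|f'(x)-f'(x')\|\le\|f'(x_0)\|\int_0^{\|x-x'\|}L(\|x'-x_0\|+\sigma)\,\mathrm d\sigma. \tag{3.5}$$

*Proof.* Let $f=\langle z,F(\cdot)\rangle$ with $z\in C^\ominus$. Lemma 3.2 with $A=F'(x_0)$ gives

$$\langle z,y\rangle\le\|T_{x_0}^{-1}(-y)\|\,\|f'(x_0)\|\quad\text{whenever }-y\in\mathrm R(T_{x_0}). \tag{3.6}$$

Taking $y=F(x_0)$ proves (3.4). Next take $y=(F'(x)-F'(x'))u$ with $\|u\|\le1$. By (3.1), the vector $-y=F'(x)(-u)+F'(x')u$ lies in the convex cone $\mathrm R(T_{x_0})$. Hence

$$(f'(x)-f'(x'))u\le\|T_{x_0}^{-1}(F'(x)-F'(x'))\|\,\|f'(x_0)\|.$$

Maximizing over $u$ and using (3.2) proves (3.5). $\square$

## 4. Convergence criteria

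Following [9], put

$$\xi=\eta\|T_{x_0}^{-1}(-F(x_0))\|\quad\text{and}\quad\alpha=\frac{\eta}{1+(\eta-1)\ell(\xi)}. \tag{4.1}$$

From now on it is understood that these are defined, that is, $-F(x_0)\in\mathrm R(T_{x_0})$ and $\xi<\Lambda$. If $\xi=0$, then $F(x_0)\in C$, both algorithms stay at $x_0$, and $t_{\alpha,n}=r_\alpha^*=0$. All assertions below are then trivial, with (4.3) read as $0\le0$. We therefore assume $\xi>0$.

**Theorem 4.1** (Li and Ng [9, Theorem 4.1]). *Let*

$$\xi\le\min\{b_\alpha,\Delta\}, \tag{4.2}$$

*and let the weak-Robinson condition at $x_0$ and the $L$-average Lipschitz condition for $(T_{x_0}^{-1},F')$ hold on $\mathbf B(x_0,r_\alpha^*)$. Then Algorithm $\mathbf A(\eta,\Delta,x_0)$ is well defined. Every sequence $\{x_n\}$ that it generates has a limit $x^*$ with $F(x^*)\in C$, and for all $n\ge1$,*

$$\|x_{n+1}-x_n\|\le(t_{\alpha,n+1}-t_{\alpha,n})\left(\frac{\|x_n-x_{n-1}\|}{t_{\alpha,n}-t_{\alpha,n-1}}\right)^2, \tag{4.3}$$

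$$\|x_n-x_{n-1}\|\le t_{\alpha,n}-t_{\alpha,n-1}, \tag{4.4}$$

$$F(x_{n-1})+F'(x_{n-1})(x_n-x_{n-1})\in C, \tag{4.5}$$

$$\|x_{n-1}-x^*\|\le r_\alpha^*-t_{\alpha,n-1}. \tag{4.6}$$

*Proof.* We drop the subscript $\alpha$ and put $\delta_n:=t_{n+1}-t_n$. By Lemma 2.1 and (4.2), $0<\delta_n\le\xi\le\Delta$. We show by induction that a step $d_n$ exists and that every choice of it satisfies

$$d_n\in\mathfrak D_\infty(x_n)\quad\text{and}\quad\|d_n\|\le\delta_n. \tag{4.7}$$

For $n=0$, this follows from (3.4) and Lemma 3.3 with $s=\xi=\delta_0$.

Let $n\ge1$ and assume (4.7) for all smaller indices. Then $\|x_{n-1}-x_0\|\le t_{n-1}$ and

$$\|x_n-x_0\|\le\|d_{n-1}\|+\|x_{n-1}-x_0\|\le t_n<r^*.$$

Put $\theta:=\|d_{n-1}\|/\delta_{n-1}\in[0,1]$. Fix $f\in\mathcal F$ and write $a:=\|f'(x_0)\|$.

We first bound $f(x_n)$ from above. Since $L$ is nondecreasing, (3.5) gives, for $\tau\in[0,1]$,

$$\begin{aligned}\|f'(x_{n-1}+\tau d_{n-1})-f'(x_{n-1})\|&\le a\int_0^{\theta\tau\delta_{n-1}}L(t_{n-1}+\sigma)\,\mathrm d\sigma\le a\theta\int_0^{\tau\delta_{n-1}}L(t_{n-1}+\sigma)\,\mathrm d\sigma\\&=\frac{a\theta}{\alpha}\big(\phi'(t_{n-1}+\tau\delta_{n-1})-\phi'(t_{n-1})\big).\end{aligned}$$

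Also $f(x_{n-1})+f'(x_{n-1})d_{n-1}\le0$, because $d_{n-1}\in\mathfrak D_\infty(x_{n-1})$. Hence, using (2.2) in the last step,

$$\begin{aligned}f(x_n)&\le\int_0^1\big(f'(x_{n-1}+\tau d_{n-1})-f'(x_{n-1})\big)d_{n-1}\,\mathrm d\tau\\&\le\frac{a\theta^2}{\alpha}\big(\phi(t_n)-\phi(t_{n-1})-\phi'(t_{n-1})\delta_{n-1}\big)=\frac{a\theta^2}{\alpha}\,\phi(t_n).\end{aligned} \tag{4.8}$$

We next bound $\|f'(x_n)\|$ from below. By the triangle inequality and (3.5) with $x'=x_0$,

$$\|f'(x_n)\|\ge a\big(1-\ell(t_n)\big)\ge-\frac{a\eta}{\alpha}\,\phi'(t_n). \tag{4.9}$$

The second inequality holds because (4.1) and $t_n\ge\xi$ give

$$\alpha\big(1-\ell(t_n)\big)+\eta\phi'(t_n)=\alpha(\eta-1)\big(\ell(t_n)-\ell(\xi)\big)\ge0.$$

Since $\phi(t_n)=-\phi'(t_n)\delta_n$, the bounds (4.8) and (4.9) yield

$$\eta f(x_n)\le\theta^2\delta_n\|f'(x_n)\|\quad\text{for all }f\in\mathcal F.$$

By Lemma 3.3 with $s=\theta^2\delta_n$, a step $d_n$ exists, and every choice satisfies $d_n\in\mathfrak D_\infty(x_n)$ and $\|d_n\|\le\theta^2\delta_n\le\delta_n$. This completes the induction and proves (4.3)–(4.5).

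Finally, $\sum_{k\ge n}\|d_k\|\le r^*-t_n$ for all $n\ge0$. Hence $\{x_n\}$ has a limit $x^*$ satisfying (4.6). Since $F$ is $C^1$ and $C$ is closed, letting $n\to\infty$ in (4.5) gives $F(x^*)\in C$. $\square$

**Theorem 4.2** (Li and Ng [9, Theorem 4.2]). *Let $\eta=1$, so that $\alpha=1$. Let $\xi\le b_1$, and let both conditions of Definition 3.1 hold on $\mathbf B(x_0,r_1^*)$. Then Algorithm $\mathbf A(x_0)$ is well defined and generates the same sequences as Algorithm $\mathbf A(1,+\infty,x_0)$. Each of them converges to a solution of (1.1) and satisfies (4.3)–(4.6).*

*Proof.* Apply Theorem 4.1 with $\Delta=+\infty$, taking $h=\operatorname{dist}(\cdot,C)$ if no $h$ is given. Its proof shows that (3.3) holds at every iterate, that is, $D_\infty(x_n)=\mathfrak D_\infty(x_n)\ne\emptyset$. So the two algorithms admit the same steps at every stage. $\square$

**Remark 4.3.** The conditions of Definition 3.1 enter the proof of Theorem 4.1 only through (3.4) and (3.5). These inequalities also display the affine invariance noted in [9], since $\mathcal F$ does not change when $(F,C)$ is replaced by $(A\circ F,A(C))$ for an invertible matrix $A$.

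## 5. Applications

We recover two explicit criteria of [9, section 5]. The constants $\xi$ and $\alpha$ are still given by (4.1).

### 5.1. Kantorovich-type condition

Let $L$ be a positive constant and $\Lambda=+\infty$.

**Corollary 5.1.** *Let $\xi\le\min\{1/(L(\eta+1)),\Delta\}$. Suppose that the weak-Robinson condition at $x_0$ holds on $\mathbf B(x_0,r_\alpha^*)$, and that*

$$\|T_{x_0}^{-1}(F'(x)-F'(x'))\|\le L\|x-x'\|\quad\text{for all }x,x'\in\mathbf B(x_0,r_\alpha^*).$$

*Then the conclusions of Theorem 4.1 hold.*

*Proof.* Here $b_\alpha=1/(2\alpha L)=(1+(\eta-1)L\xi)/(2\eta L)$. Thus $\xi\le b_\alpha$ is equivalent to $(\eta+1)L\xi\le1$, and Theorem 4.1 applies. $\square$

When $T_{x_0}$ is surjective, the choice $\eta=1$, $\Delta=+\infty$ and $L=K\|T_{x_0}^{-1}\|$ gives Robinson's criterion.

### 5.2. Weak $\gamma$-condition

Let $\gamma>0$, $\Lambda=1/\gamma$ and $L(t)=2\gamma(1-\gamma t)^{-3}$. Direct integration gives

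$$b_\alpha=\frac{1+2\alpha-2\sqrt{\alpha(1+\alpha)}}{\gamma}=\frac1{\gamma(\sqrt\alpha+\sqrt{1+\alpha})^2}. \tag{5.1}$$

**Corollary 5.2.** *Let $F$ be $C^2$ and let*

$$\xi\le\min\left\{\frac{1+2\eta-2\sqrt{\eta(1+\eta)}}{\gamma},\ \Delta\right\}.$$

*Suppose that, for all $x\in\mathbf B(x_0,r_\alpha^*)$ and all $u,w$ of norm at most $1$,*

$$F''(x)(u,w)\in\mathrm R(T_{x_0})\quad\text{and}\quad\|T_{x_0}^{-1}F''(x)(u,w)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}.$$

*Then the conclusions of Theorem 4.1 hold.*

*Proof.* Since $\alpha\le\eta$, (5.1) gives $b_\eta\le b_\alpha$, so (4.2) holds. Let $f\in\mathcal F$. Inequality (3.6) depends only on Lemma 3.2, and it gives (3.4) as before. Applied to $y=F''(x)(u,w)$, for which $-y=F''(x)(-u,w)$, it also gives

$$\|f''(x)\|\le\|f'(x_0)\|\,L(\|x-x_0\|)\quad\text{for all }x\in\mathbf B(x_0,r_\alpha^*).$$

Integrating along the segment from $x'$ to $x$ yields (3.5) with $r=r_\alpha^*$. By Remark 4.3, the proof of Theorem 4.1 applies. $\square$

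To close, we compare the proof of Theorem 4.1 with the original one. Numbers in the middle column refer to [9].

| Task | Proof in [9] | Present proof |
|---|---|---|
| Pass from $F'(x_0)$ to $F'(x_n)$ | Robinson's theorems on normed and perturbed processes (Propositions 3.3 and 3.4), then Lemma 3.7 | The triangle inequality in (4.9) |
| Bound the linearization error | Carathéodory's theorem and Riemann sums for processes (Lemma 3.6), then Lemmas 3.12 and 2.4 | The real integral (4.8) |
| Solve the linearized inclusion and bound a solution | Proposition 3.13(i) and the inclusion (4.14) for composed processes | Lemma 3.2, which does both |
| Keep the steps below $\Delta$ | Monotonicity of $\phi_\alpha/\phi_\alpha'$ (Lemma 2.2(iv), quoted) | The bound $r_\alpha^*\le2\xi$ |

The proof in [3], for $\eta=1$ and surjective $T_{x_0}$, also handles the first three tasks by convex processes; see Lemmas 3–6, Proposition 12 and Lemmas 13–14 of its arXiv version. In the present proof $T_{x_0}$ serves only to state the hypotheses, and no process is formed at any other point.

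## References

[1] J. M. Borwein, *Norm duality for convex processes and applications*, J. Optim. Theory Appl. **48** (1986), 53–64.

[2] J. V. Burke and M. C. Ferris, *A Gauss-Newton method for convex composite optimization*, Math. Programming **71** (1995), 179–194.

[3] O. P. Ferreira, *A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition*, J. Comput. Appl. Math. **279** (2015), 318–335; arXiv:1403.2462.

[4] O. P. Ferreira, M. L. N. Gonçalves and P. R. Oliveira, *Convergence of the Gauss-Newton method for convex composite optimization under a majorant condition*, SIAM J. Optim. **23** (2013), 1757–1783.

[5] O. P. Ferreira and B. F. Svaiter, *Kantorovich's majorants principle for Newton's method*, Comput. Optim. Appl. **42** (2009), 213–229.

[6] A. S. Lewis, *Ill-conditioned convex processes and conic linear systems*, Math. Oper. Res. **24** (1999), 829–834.

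[7] C. Li and K. F. Ng, *Majorizing functions and convergence of the Gauss-Newton method for convex composite optimization*, SIAM J. Optim. **18** (2007), 613–642.

[8] C. Li and K. F. Ng, *Convergence analysis of the Gauss-Newton method for convex inclusion and convex-composite optimization problems*, J. Math. Anal. Appl. **389** (2012), 469–485.

[9] C. Li and K. F. Ng, *Convergence analysis of the Gauss-Newton method for convex inclusion problems and convex composite optimization*, Pure Appl. Funct. Anal. **5** (2020), 591–619.

[10] B. Polyak and A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, arXiv:1703.07810.

[11] S. M. Robinson, *Extension of Newton's method to nonlinear functions with values in a cone*, Numer. Math. **19** (1972), 341–347.

[12] S. M. Robinson, *Normed convex processes*, Trans. Amer. Math. Soc. **174** (1972), 127–140.

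[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[14] X. H. Wang, *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp. **68** (1999), 169–186.
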